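# Convexity of Meshed Flow Networks up to a Bounded Overload

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the generalized network flow (GNF) problem, the flows at the two ends of a line differ by a nonlinear loss, which makes the set of achievable injections non-convex. A convex relaxation is known to find optimal injections for feasible instances with increasing costs and box constraints, but its flows may contain fictitious losses. We show that these can be turned into real losses if the lines have symmetric convex losses, loop flows are unconstrained, and the network has no bridge. First, every point in the convex hull of the injection region is produced exactly by flows that exceed the line ratings by at most $10U$, where $U$ is the largest rating, regardless of the size of the network. Second, if there are $m$ nodes and lines in series lose at most $\sigma$ in total at rated flow, then the overloads $2U+6\sigma$ and $\frac32U+24\sqrt{\sigma U\log_2m}$ also suffice. The constant $\frac32$ is optimal, and for quadratic losses the optimal constant is $\sqrt{3/2}$. Third, for every feasible GNF instance with symmetric lines, even with bridges, $O(m)$ convex programs yield flows that satisfy all flow equations and injection bounds, cost no more than the optimum, and obey the same overload bounds. Unless P = NP, no polynomial-time algorithm can avoid an overload proportional to $U$.**

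## I. Introduction

The classical network flow problem assumes that everything entering a line also leaves it [1]. Convex losses preserve tractability as long as any surplus may be discarded [2], [3]. This is not possible in an electrical network, where the injections must be balanced exactly. The resulting non-convex model is called generalized network flow (GNF).

Sojoudi and Lavaei [4] proved that a convex relaxation finds the optimal injections of GNF, provided that the instance is feasible, the costs are increasing, and the injections are constrained by a box. The relaxation may nevertheless assign to a line more loss than its flow can cause. Fattahi and Lavaei [5] showed that this does not happen at Pareto points of the injection region. They also related the remaining failures to congested lines and described the possibly disconnected set of optimal flows (see also [6]). Related exactness theorems concern the Pareto front of tree networks [7], or networks with phase shifters and load over-satisfaction [8].

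These results say little about the rest of the convex hull of the injection region. That part matters when generation cannot be reduced or prices are negative [9], and the non-convexity of injection regions also affects market settlements [10]. The question left by [5] is how much line capacity separates an arbitrary relaxed solution from a physical one.

This paper answers the question, up to a constant factor, for symmetric lines. In a network without bridges, a circulation can dissipate the fictitious losses, and the extra capacity it needs does not grow with the network. First, we prove that ten times the largest rating always suffices, while four times may be needed. Second, we determine the optimal constant in the limit of small losses. Third, we show that the overload tends to zero in highly connected networks with equal ratings, and we study when it can be proportional to each line's own rating. Finally, we derive an algorithm for GNF and a hardness result of the same order. The geometric results assume neither feasibility, nor monotone costs, nor box constraints.

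The guarantee has the same form as that of Dinitz, Garg and Goemans [11] for unsplittable flows: demands are met exactly, and capacities are exceeded by a bounded additive amount. The proofs combine the box-preserving property of [4] with nowhere-zero flows [12], $T$-joins [13], and a recursive cutting argument in the spirit of [14].

### A. Notations

- Inequalities and absolute values of vectors and matrices are entry-wise. Adding a scalar to a vector adds it to every entry.
- For a vector $b$ and an index set $S$, we write $b(S)=\sum_{i\in S}b_i$.
- For a node set $S$, the induced subgraph is $\mathcal G[S]$, and $\delta(S)$ is the set of lines with exactly one end in $S$.
- A *bridge* is a line on no cycle. The bridges of $\mathcal G[S]$ form the set $B(S)$, and its other lines form the set $C(S)$.
- An *even subgraph* is a union of edge-disjoint cycles.

## II. Problem Statement

Let $\mathcal G$ be a connected graph with node set $\mathcal N=\{1,\dots,m\}$, $m\ge2$, and line set $\mathcal E$. Parallel lines are allowed. We call $\mathcal G$ **meshed** if it has no bridge. Orient the lines arbitrarily, and let $A$ be the incidence matrix, with $+1$ at tails and $-1$ at heads. A *circulation* is a vector $z$ with $Az=0$.

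*Definition 1:* A line $e=(i,j)$ is **symmetric** if the flows entering it from its two ends are

$$p_{ij}=x_e+\ell_e(x_e),\qquad p_{ji}=-x_e+\ell_e(x_e),\tag{1}$$

where $\ell_e:\mathbb R\to\mathbb R$ is even and convex, vanishes at $0$, and has a Lipschitz constant less than $1$.

Here $x_e$ is the mid-line flow and $2\ell_e(x_e)$ is the loss. All lines in this paper are symmetric. Each has a rating $u_e>0$, and we set

$$U=\max_e u_e,\qquad h_e=\ell_e(u_e).$$

Three comments on the model are in order:

- The map $x_e\mapsto p_{ij}$ is an increasing convex bijection. Hence $p_{ji}=f_{ij}(p_{ij})$ for a convex decreasing function $f_{ij}$, as in [4]–[6].
- The losses are called *quadratic* if each $\ell_e(x)$ is a nonnegative multiple of $x^2$ over the range of flows under consideration.
- An AC line with admittance $g-\mathrm ib$ and fixed voltage magnitudes has the form (1), up to constant injections, for angle differences below $\arctan(b/g)$ [7]. The results apply to it while the enlarged flows stay in that range. As in [4]–[6], there are no constraints around cycles, which corresponds to controllable lines or phase shifters.

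*Definition 2:* The injection vector of a flow $x$ is $p(x)=Ax+|A|\ell(x)$, where $\ell(x)=(\ell_e(x_e))_e$. The **injection region** is $\mathcal P(u)=\{p(x):|x|\le u\}$.

**Generalized network flow (GNF):** Given convex increasing costs $f_i$,

$$\text{minimize }\sum_i f_i(p_i(x))\quad\text{subject to}\quad |x|\le u,\quad p^{\min}\le p(x)\le p^{\max}.\tag{2}$$

The set $\mathcal P(u)$ is a linear image of a product of arcs, one per line. Taking the convex hull of each arc gives

$$\operatorname{conv}\mathcal P(u)=\{A\hat x+|A|t\;:\;|\hat x|\le u,\ \ell(\hat x)\le t\le h\}.\tag{3}$$

This is the relaxation of [4] tightened by the valid inequality $t\le h$. The fictitious loss of line $e$ is $2(t_e-\ell_e(\hat x_e))$.

*Definition 3:* An overload $\Delta\ge0$ is **sufficient** for the network if $\operatorname{conv}\mathcal P(u)\subseteq\mathcal P(u+\Delta)$.

Our goal is to find the smallest sufficient overload and to compute the corresponding flows.

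## III. Networks with Arbitrary Losses

We begin with an interpolation lemma. Its case $\underline p=\overline p$ is essentially the box-preserving theorem of [4]. A proof is included because we need a constructive, two-sided form.

*Lemma 1:* Suppose that $\underline p\le\overline p$, $p(x^-)\le\overline p$ and $p(x^+)\ge\underline p$. One convex program yields a flow $x$ such that $\underline p\le p(x)\le\overline p$ and each $x_e$ lies between $x_e^-$ and $x_e^+$.

*Proof:* Reorient the lines so that $x^+\ge x^-$, and let $p_{ij}^\pm$ be the end flows of $x^\pm$. For $\alpha\in[0,1]^m$ and each line oriented from $i$ to $j$, put

$$p_{ij}=(1-\alpha_i)p_{ij}^-+\alpha_ip_{ij}^+,\qquad p_{ji}=f_{ij}(p_{ij}).$$

This defines a flow between $x^-$ and $x^+$. Its injection $P_i(\alpha)$ at node $i$ is continuous, convex, and nonincreasing in $\alpha_j$ for $j\ne i$.

Maximize $\sum_i\alpha_i$ subject to $P(\alpha)\le\overline p$. This program is feasible at $\alpha=0$. At a maximizer, each node has $P_i(\alpha)=\overline p_i$ or $\alpha_i=1$, since otherwise $\alpha_i$ could be increased. In the second case, $P_i(\alpha)\ge P_i(1,\dots,1)=p_i(x^+)$. In both cases, $P_i(\alpha)\ge\underline p_i$. ■

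*Definition 4:* A flow $x^+$ **covers** $\hat x$ if $p(x^+)\ge A\hat x+|A|h$.

*Corollary 1:* Let $\hat p=A\hat x+|A|t$ be a point of (3), and let $x^+$ cover $\hat x$. Then $\hat p=p(x)$ for a flow $x$ between $\hat x$ and $x^+$.

*Proof:* We have $p(\hat x)\le\hat p\le p(x^+)$. Apply Lemma 1 with $\underline p=\overline p=\hat p$. ■

To prove that $\Delta$ is sufficient, it is therefore enough to cover each $\hat x$ with $|\hat x|\le u$ by a flow with $|x^+|\le u+\Delta$. Such an $\hat x$ is fixed in each sufficiency proof below.

A *nowhere-zero $k$-flow* is an integer circulation $z$ with $1\le|z_e|\le k-1$ on every line. Seymour [12] proved that every bridgeless graph has one for $k=6$. It can be found in polynomial time [15].

*Theorem 1:* If $\mathcal G$ has a nowhere-zero $k$-flow, then the overload $2(k-1)U$ is sufficient. In particular, $10U$ is sufficient for every meshed network.

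*Proof:* Let $x^+=\hat x+2Uz$, where $z$ is the nowhere-zero flow. Then $Ax^+=A\hat x$ and $|x_e^+|\ge U$, so $\ell(x^+)\ge h$. Thus $x^+$ covers $\hat x$. ■

The next two examples show that bridges must be excluded and that the bound has the right order.

*Example 1:* Let a bridge $e$ be the only lossy line, with $h_e>0$. For every flow, the total injections on its two sides are $\pm x_e+\ell_e(x_e)$. The point of (3) with $\hat x=0$ and $t=h$ has total $h_e$ on both sides. Hence no overload is sufficient.

*Example 2:* Join two terminals by three disjoint paths of four lines each. All ratings are $1$, and every line is oriented toward the middle of its path. The lines at the terminals are lossless and have $\hat x_e=1$. The inner lines have $\ell_e(x)=\theta|x|$, $\hat x_e=\theta^2$ and $t_e=\theta$, where $0<\theta<1$. The resulting injections are $3$ at the terminals, $\theta+\theta^2-1$ at their neighbors, and positive at the middle nodes.

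Consider any flow with these injections. Each middle node forces $x_e<0$ on one of its two lines. The adjacent lossless line then carries less than $1-\theta-\theta^2$. This occurs twice at one of the terminals, whose third line must carry more than $1+2\theta+2\theta^2$. Letting $\theta\to1$ shows that the constant $10$ cannot be replaced by a number below $4$. Since this graph has a nowhere-zero $3$-flow, Theorem 1 is sharp for $k=3$.

## IV. Networks with Small Losses

Theorem 1 makes every line dissipate its own fictitious loss. A smaller overload suffices if some lines stay idle and their share is carried to other lines. The difficulty is to keep these transfers from accumulating in a large network. Throughout this section, $\mathcal G$ is meshed.

*Definition 5:* Two lines are **in series** if they are equal or their joint removal disconnects $\mathcal G$. This is an equivalence relation. Let $\sigma$ be the largest total rated loss $2h(F)$ of an equivalence class $F$.

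In a 3-edge-connected network, $\sigma$ is the largest rated loss of a single line.

*Lemma 2:* Every node set $S$ satisfies $h(B(S)\cup\delta(S))\le\sigma|\delta(S)|$.

*Proof:* The cases $S=\emptyset$ and $S=\mathcal N$ are trivial. Otherwise, contract each component of $\mathcal G[S]-B(S)$, and attach every line of $\delta(S)$ to its own new leaf. The result is a forest with edge set $B(S)\cup\delta(S)$.

Each contracted node has degree at least two because $\mathcal G$ is meshed. If its degree is two, its lines are in series. Suppressing these nodes leaves a forest with $|\delta(S)|$ leaves and all other degrees at least three. This forest has at most $2|\delta(S)|$ edges, each representing lines of total $h$-weight at most $\sigma/2$. ■

Two classical facts will be used:

- **(F1)** Given $b\in\mathbb R^m$ and $R\ge0$, there is a flow $r$ with $|r|\le R$ and $Ar+b\ge0$ if and only if $b(S)+R|\delta(S)|\ge0$ for all $S$. This is the max-flow min-cut theorem [1], and it holds for any graph.
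- **(F2)** For nonnegative line weights, a maximum-weight even subgraph can be found in polynomial time. In a bridgeless graph, it has at least two thirds of the total weight. Indeed, complements of even subgraphs are the $T$-joins for the set $T$ of odd-degree nodes. Every $T$-cut has at least three lines, so the all-$\frac13$ vector dominates a convex combination of $T$-joins [13].

Given a bound $R$ on the transfers, define

$$\psi_e(x)=\ell_e(\max\{|x|-R,0\}).\tag{4}$$

This function is even and convex, and $\ell_e(x+r)\ge\psi_e(x)$ whenever $|r|\le R$.

### A. A Bound Independent of the Network Size

*Theorem 2:* The overload $2U+6\sigma$ is sufficient for every meshed network.

*Proof:* Set $R=2\sigma$, $y=2U+2R$, and $s_e=h_e-\psi_e(\hat x_e)\in[0,h_e]$. Let $H$ be an even subgraph of maximum $s$-weight. Orienting its cycles gives a circulation $z$ with entries $\pm1$ on $H$ and $0$ elsewhere. Put

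$$g_e=\psi_e(\hat x_e+yz_e)-h_e.$$

For $e\notin H$, we have $g_e=-s_e$. For $e\in H$, let $a=\max\{|\hat x_e|-R,0\}$. Then $|\hat x_e+yz_e|-R\ge2u_e-a$, and convexity gives $\ell_e(2u_e-a)\ge2h_e-\ell_e(a)$. Hence $g_e\ge s_e$.

Fix a node set $S$, and let $Q$ be a uniformly random even subgraph of $\mathcal G[S]$. It contains each line of $C(S)$ with probability $\frac12$ and no other line. The symmetric difference of $H$ and $Q$ is even, so the maximality of $H$ gives $s(Q\setminus H)\le s(Q\cap H)$. Taking expectations yields $s(C(S)\setminus H)\le s(C(S)\cap H)$, and therefore $g(C(S))\ge0$.

Let $b=|A|g$. Since $g\ge-h$, Lemma 2 gives

$$b(S)=2g(C(S))+2g(B(S))+g(\delta(S))\ge-2\sigma|\delta(S)|.$$

By (F1), there is a flow $r$ with $|r|\le R$ and $Ar+b\ge0$. The flow $x^+=\hat x+yz+r$ satisfies

$$p(x^+)\ge A\hat x+Ar+|A|(g+h)\ge A\hat x+|A|h.$$

Thus it covers $\hat x$, and $|x^+-\hat x|\le y+R=2U+6\sigma$. ■

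For example, the overload $2.12\,U$ is sufficient for a 3-edge-connected network of any size whose lines lose at most 2% at rated flow.

### B. The Optimal Constant

Let $c\in[1,\frac32]$ satisfy

$$\ell_e(cu_e)\ge\tfrac32h_e\qquad\forall e\in\mathcal E.\tag{5}$$

By convexity, $c=\frac32$ always qualifies. For quadratic losses, $c=\sqrt{3/2}$ qualifies.

*Theorem 3:* For every meshed network and every such $c$, the overload $cU+24\sqrt{\sigma U\log_2m}$ is sufficient.

*Proof:* Write $L=\log_2m$ and $\tau=\sqrt{\sigma UL}$. The case $\sigma=0$ is lossless and trivial. If $\tau>5U/32$, the claim follows from Theorem 1 when $\sigma>U$, and from Theorem 2 when $\sigma\le U$, since then $\sigma\le\tau$. Assume therefore that $0<\tau\le5U/32$, and set

$$\rho=5\tau,\qquad \varepsilon=\frac{32\sigma L}{\rho}\le1,\qquad R=\rho+12\sigma L,\qquad y=c(1+\varepsilon)U+R.$$

Let $h'=(1+\varepsilon)h$ and $v=|A|h$. We refine a partition of $\mathcal N$, starting from a single part, by applying Steps 1 and 2 to each part $W$.

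*Step 1: A circulation with enough total loss.* The lines $C(W)$ form a bridgeless graph. By (F2), they contain an even subgraph $H$ with $h'(H)\ge\frac23h'(C(W))$. Evenness, convexity and (5) give

$$\psi_e(\hat x_e+y)+\psi_e(\hat x_e-y)\ge2\psi_e(y)\ge3h_e'.\tag{6}$$

Orient the cycles of $H$ to obtain a circulation $z$ with entries in $\{0,\pm1\}$, and define

$$\mu_e=\min\{\psi_e(\hat x_e+yz_e),\,3h_e'\},\qquad e\in C(W).$$

By (6), the values of $\mu_e$ for the two orientations of its cycle sum to at least $3h_e'$. Choosing the better orientation of each cycle ensures that $\mu(C(W))\ge\frac32h'(H)\ge h'(C(W))$. The numbers

$$b_i=\sum_{e\in C(W),\ e\ni i}(\mu_e-h_e'),\qquad i\in W,$$

then satisfy $b(W)\ge0$ and $|b_i|\le4v_i$.

*Step 2: Transfer or split.* Compute a maximum flow $\xi$ in $\mathcal G[W]$, with capacity $\rho$ in either direction on each line. Nodes with $b_i<0$ have supply $-b_i$, and nodes with $b_i>0$ accept up to $b_i$. Thus $|(A\xi)_i|\le4v_i$. If all supply is shipped, then

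$$(A\xi)_i+b_i\ge0\qquad\forall i\in W.\tag{7}$$

In this case we declare $W$ final and keep its $z$, $\mu$, $b$ and $\xi$.

Otherwise, consider the nodes reachable in the residual graph from a node with unshipped supply. They form a proper subset of $W$ because $b(W)\ge0$. Every line from this subset to the rest of $W$ carries $\rho$ outward. Split $W$ into these two parts, and let $X$ be one with at most half of the nodes. After replacing $\xi$ by $-\xi$ if necessary, the flow $\xi$ enters $X$ on each line between the parts.

Record the flow that equals $(8\sigma/\rho)\xi$ inside $X$, equals $(4\sigma/\rho)\xi$ between the two parts, and vanishes elsewhere. Suppose that node $i\in W$ meets $k_i$ lines between the parts. The net outflow of the recorded flow at $i$ is $4\sigma k_i$ if $i\notin X$. If $i\in X$, it is

$$4\sigma k_i+(8\sigma/\rho)(A\xi)_i\ge4\sigma k_i-\varepsilon v_i/L.$$

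The process ends after at most $m-1$ splits. A node belongs to $X$ at most $L$ times. A line is also used by at most $L$ recorded flows, because both of its ends lie in $X$ at every use except possibly the last, when at least one does. The sum $q$ of the recorded flows therefore satisfies

$$|q|\le8\sigma L,\qquad (Aq)_i\ge4\sigma d_i-\varepsilon v_i,\tag{8}$$

where $d_i$ counts the lines at $i$ that leave its final part.

*Step 3: Bridges and lines between parts.* Let $W$ be final. For $i\in W$, let $a_i$ be the total $h'$-weight of the lines of $B(W)\cup\delta(W)$ at $i$. For $S\subseteq W$, each such line with an end in $S$ belongs to $B(S)\cup\delta(S)$. Lemma 2 and $h'\le2h$ give

$$a(S)\le4\sigma|\delta(S)|=4\sigma d(S)+4\sigma\,|\delta(S)\setminus\delta(W)|.$$

By (F1) applied to $\mathcal G[W]$, there is a flow $w$ inside $W$ with

$$|w|\le4\sigma,\qquad (Aw)_i\ge a_i-4\sigma d_i.\tag{9}$$

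*Step 4: Assembly.* Combine the vectors $z$, $\xi$ and $w$ of the final parts. Put $r=\xi+q+w$ and $x^+=\hat x+yz+r$. Then $|r|\le R$. Adding (7)–(9) at a node $i$ of a final part $W$ gives

$$(Ar)_i\ge a_i-b_i-\varepsilon v_i=v_i-\sum_{e\in C(W),\ e\ni i}\mu_e\ge v_i-\sum_{e\ni i}\ell_e(x_e^+).$$

Hence $x^+$ covers $\hat x$. Finally, $\sigma L=\tau^2/U\le5\tau/32$, so

$$|x^+-\hat x|\le cU+c\varepsilon U+2R\le cU+(9.6+10+3.75)\tau\le cU+24\tau.\qquad■$$

The next lemma supplies the corresponding lower bounds.

*Lemma 3:* Fix ratings $u$ and $u'$, even convex Lipschitz functions $\ell_e$ vanishing at $0$, and a flow $\hat x$ with $|\hat x|\le u$. Suppose that $\operatorname{conv}\mathcal P(u)\subseteq\mathcal P(u')$ holds with the functions $\eta\ell_e$ for arbitrarily small $\eta>0$. Then there is a circulation $z$ with

$$|\hat x+z|\le u',\qquad\sum_e\ell_e(\hat x_e+z_e)=\sum_e\ell_e(u_e).$$

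*Proof:* Let $x$ satisfy $|x|\le u'$ and produce the injections $A\hat x+\eta|A|\ell(u)$. Summing over the nodes gives $\sum_e\ell_e(x_e)=\sum_e\ell_e(u_e)$. Moreover, $A(x-\hat x)=O(\eta)$. Take a limit point of $x-\hat x$ as $\eta\to0$. ■

*Example 3:* Join two terminals by three disjoint paths of three lines, all oriented toward the second terminal and all rated $1$. On each path, two lines are lossless and have $\hat x_e=1$ and $\hat x_e=-1$. The third has $\hat x_e=0$ and $\ell_e(x)=\eta|x|$.

With overload $\Delta$, the path values of the circulation in Lemma 3 satisfy $|z_k|\le\Delta$ and $z_1+z_2+z_3=0$. Hence $3=\sum_k|z_k|\le2\Delta$. With $\ell_e(x)=\eta x^2$ instead, we obtain $3=\sum_kz_k^2\le2\Delta^2$. In both cases, $m=8$ and $\sigma\to0$.

Theorem 3 and Example 3 show that, as $\sigma\log m/U\to0$, the worst-case ratio $\Delta/U$ tends to exactly $\frac32$ for convex losses and $\sqrt{3/2}$ for quadratic losses.

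## V. The Role of Redundancy

This section examines two ways in which additional lines reduce the overload.

*Theorem 4:* If $\mathcal G$ is $6k$-edge-connected for an integer $k\ge1$ and all ratings equal $U$, then the overload $4U/(2k-1)$ is sufficient. No overload below $U/(6k)$ is sufficient for all such networks.

*Proof:* Let $K=2k+1$. We use two known results:

- In a $6k$-edge-connected graph, every integer node vector whose sum is divisible by $K$ is congruent modulo $K$ to $A\omega$ for some $\omega\in\{\pm1\}^{\mathcal E}$ [16].
- Every circulation modulo $K$ is congruent to an integer circulation $z$ with $|z|<K$ [17].

Put $\lambda=U/(k-\frac12)$, and round $\hat x/\lambda$ to a nearest integer vector $n$, so that $|n|\le k$. Since $k$ is invertible modulo $K$, there is an $\omega$ with $A(k\omega)\equiv An$. Choose an integer circulation $z\equiv k\omega-n$ with $|z|\le2k$.

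Each $n_e+z_e$ is congruent to $\pm k$ and has absolute value at most $3k$. Its absolute value is therefore $k$ or $k+1$. The flow $x^+=\hat x+\lambda z$ satisfies

$$U=\lambda(k-\tfrac12)\le|x_e^+|\le\lambda(k+\tfrac32)=U+\frac{4U}{2k-1},$$

and so it covers $\hat x$.

For the lower bound, take $6k+1$ parallel lines with $U=1$, $\hat x=0$ and $\ell_e(x)=\eta|x|$. In a circulation, one of the two directions uses at most $3k$ lines. Lemma 3 gives $6k+1\le6k(1+\Delta)$. ■

When the ratings differ widely, it is preferable to compare each flow with its own rating.

*Theorem 5:* If every line $e$ lies on a cycle whose lines have ratings at least $u_e$, then $\operatorname{conv}\mathcal P(u)\subseteq\mathcal P(241u)$.

*Proof:* Scale so that the smallest rating is $1$. For each integer $j\ge0$, the lines with $u_e>12^{j-1}$ form a bridgeless graph. Let $z^{(j)}$ be a nowhere-zero $6$-flow on it, extended by zero, and put $z=\frac{11}3\sum_j12^jz^{(j)}$.

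Suppose that $12^{j-1}<u_e\le12^j$. The terms of the sum with index above $j$ vanish on $e$, and those with index below $j$ total at most $\frac5{11}12^j$ in absolute value. Hence $2u_e\le|z_e|\le20\cdot12^j<240u_e$, and $\hat x+z$ covers $\hat x$. ■

The constant has not been optimized. However, no constant exists under the weaker assumption that the rating of each line can be rerouted over several paths. The following example is a flow analogue of the diamond graphs of [18].

*Example 4:* Let $\mathcal G_0$ be one line of rating $1$, called an arm. Form $\mathcal G_k$, with terminals $s$ and $t$, by placing copies of $\mathcal G_{k-1}$ on $sa$, $sb$, $at$ and $bt$, and adding a cross line $ab$ of rating $2^{k-1}$. The lossless capacity between the terminals of $\mathcal G_k$ is $2^k$. Consequently, for $k\ge1$, the rating of any line can be rerouted through the others.

In one copy of this construction, let a circulation send $F_1,\dots,F_4$ through the four sub-copies, in the above order. Then $F=F_1+F_2=F_3+F_4$ is the total flow, and $F_1-F_3$ is the cross flow. We have

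$$\sum_iF_i^2=F^2+\tfrac12(F_1-F_2)^2+\tfrac12(F_3-F_4)^2\ge F^2+(F_1-F_3)^2.$$

By induction, the sum of $z_e^2$ over the cross lines is at most its sum over the $4^k$ arms. Thus $|z|\le\beta u$ implies $\sum_ez_e^2\le2\beta^24^k$, whereas $\sum_eu_e^2=4^k(1+k/4)$.

Now apply Lemma 3 with $\hat x=0$ and identical small quadratic losses. Since $m\le4^k$, the inclusion $\operatorname{conv}\mathcal P(u)\subseteq\mathcal P(\beta u)$ requires $\beta\ge\frac14\sqrt{\log_2m}$.

## VI. Recovery of Flow Vectors

The proofs of Theorems 1–3 use only $6$-flows, $T$-joins, maximum flows, and the convex program of Lemma 1. Define

$$\Delta^*=\min\Big\{10U,\ \ 2U+6\sigma,\ \ cU+24\sqrt{\sigma U\log_2m}\Big\}.$$

If $\mathcal G$ has bridges, we call the components left after deleting them *blocks*, and take $\sigma$ to be its largest value over the blocks. Below, we count the convex programs to be solved. All other steps are polynomial-time graph computations.

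*Corollary 2:* On a meshed network, consider minimizing a convex cost of the injections, not necessarily monotone, under closed convex constraints on the injections. Two convex programs either certify infeasibility, or yield a flow with $|x|\le u+\Delta^*$ that satisfies these constraints and costs no more than any feasible flow with $|x|\le u$.

*Proof:* Optimize over (3) subject to the constraints. If this program is feasible, apply Theorems 1–3 and Corollary 1 to its solution. ■

For GNF itself, bridges can be allowed.

*Theorem 6:* Consider a feasible instance of (2) with symmetric lines on any connected graph. Without knowledge of a feasible point, $O(m)$ convex programs yield a flow $x$ with

$$p^{\min}\le p(x)\le p^{\max},\qquad |x|\le u+\Delta^*,$$

whose cost is at most the optimal value of (2).

*Proof:* Minimize the cost over (3) within the injection bounds, obtaining $\hat p$ and $\hat x$. Then $p(\hat x)\le\hat p$, and the cost of $\hat p$ is at most the optimum. It is enough to find a flow $x^+$ with $p(x^+)\ge p^{\min}$ and $|x^+|\le u+\Delta^*$. Lemma 1 then gives $p^{\min}\le p(x)\le\hat p$, and the claim follows because the costs are increasing.

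Root the tree of blocks and process it from the leaves. Let a block be joined to its parent by the bridge $(i,j)$, with $i$ in the block. The flows on the bridges to its children are already fixed. Minimize $p_{ij}$ over its rated interval, subject to the lower injection bounds in the block, with the lines of the block relaxed as in (3). Then fix $p_{ji}=f_{ij}(p_{ij})$. At the root, solve the corresponding feasibility problem.

Let $x^\circ$ be a feasible flow of (2), with end flows $p_{ij}^\circ$. We claim that each of these programs is feasible and returns $p_{ij}\le p_{ij}^\circ$. Suppose that this holds for the children of a block. Since the flow functions are decreasing, each child bridge contributes at least as much to the injections in the block as it does under $x^\circ$. The restriction of $x^\circ$ is therefore feasible for the block's program, which proves the claim by induction.

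Finally, apply Theorems 1–3 and Corollary 1 inside each block with more than one node. This replaces its relaxed lines by physical ones without changing any injection, and gives $x^+$. ■

The construction of $x^+$ uses only the lower bounds. In particular, suppose that all ratings equal $U$ and some flow with $|x|\le U/11$ meets these bounds. Running that stage with ratings $U/11$ then solves a feasible GNF instance exactly, with no overload.

In general, an overload of order $U$ cannot be avoided by using a different algorithm.

*Theorem 7:* There is a constant $\kappa>0$ such that, given a meshed network and a vector $p$, it is NP-hard to distinguish $p\in\mathcal P(u)$ from $p\notin\mathcal P(u+\kappa U)$. This holds with $U=5$ and with each $\ell_e(x)$ equal to $0$ or $\eta x^2$, for any fixed rational $\eta\in(0,\frac1{150})$.

*Proof:* Consider 3-CNF formulas with $n$ variables, in which each clause has three distinct variables and each variable occurs in five clauses. For some $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses [19].

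Create a hub and a node for each literal and each clause. Add the following lines:

- The two literals of each variable are joined by a *variable line* of rating $5$, with $\ell_e(x)=\eta x^2$. All other lines are lossless.
- Each literal has five lines of rating $1$: one to each clause containing it, and the rest to the hub.
- Each clause is joined to the hub by a line of rating $2$.

This network is meshed. Prescribe the injection $25\eta$ at each literal, $-1$ at each clause, and $5n/3$ at the hub.

Given a satisfying assignment, send $5$ along each variable line toward the true literal. Send $1$ on each unit line, away from true literals and toward false ones. A clause with $k\in\{1,2,3\}$ true literals sends $2k-4$ to the hub. These flows produce $p$ within the ratings.

Now suppose that every assignment violates at least a fraction $\gamma$ of the clauses, and that a flow $x$ produces $p$ with overload $\Delta=\gamma/26$. Summing the injections gives $\sum x_e^2=25n$ over the variable lines. Declare a literal true if the flow on its variable line is directed toward it, breaking ties arbitrarily. Call a variable *firm* if its line has $|x_e|\ge14/3$.

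The false literal of a firm variable draws at least $14/3-25\eta$ from its five unit lines, and hence at least $2/3-4\Delta-25\eta$ from each. A violated clause with three firm variables would draw at least $3-12\Delta-75\eta>2+\Delta$ from the hub, which is impossible. Thus at least $\gamma n/3$ variables are not firm, and

$$\sum x_e^2\le n(5+\Delta)^2-\frac{\gamma n}3\Big(25-\frac{196}9\Big)<25n.$$

This contradiction proves the theorem with $\kappa=\gamma/130$. ■

## VII. Conclusions

For symmetric lines with convex losses and unconstrained loop flows, the non-convexity of a meshed network amounts to a bounded shortage of line capacity. Every relaxed injection vector is realized exactly with an overload of at most $\min\{10U,\,2U+6\sigma\}$. As $\sigma\log m/U\to0$, the optimal worst-case overload tends to $\frac32U$, or to $\sqrt{3/2}\,U$ for quadratic losses. The flows can be computed by convex programming, and no polynomial-time algorithm improves the order of the overload unless P = NP.

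Two constants remain undetermined. The optimal coefficient of $U$ lies between $4$ and $10$ for arbitrary losses. It lies between $\frac32$ and $2$ when $\sigma/U\to0$ with no restriction on the network size. The results do not cover reactive-power constraints or AC networks whose loop flows cannot be controlled.
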